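\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mH}{\boldsymbol{H}}
\newcommand{\mF}{\boldsymbol{F}}
\newcommand{\mE}{\boldsymbol{E}}
\newcommand{\mT}{\boldsymbol{T}}
\newcommand{\mD}{\boldsymbol{D}}
\newcommand{\mI}{\boldsymbol{I}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\re}{Re}

\title{Nilpotent and Stable Upper Hessenberg Bohemians\\ with Entries $\pm1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

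\begin{document}
\maketitle

\begin{abstract}
We study the $2^{n(n+1)/2}$ upper Hessenberg matrices of order $n$ with unit subdiagonal and population $\{-1,+1\}$. Chan, Corless, Gonzalez-Vega, Sendra, Sendra and Thornton left open why nilpotent matrices appear so irregularly in this family. We show that there are none unless $n+2$ is a power of two, and that when $n+2$ is a power of two there are at least $2^{n(n+1)/2-O(n^{7/4}(\log n)^{1/4})}$. The leading term of this exponent is best possible. For every $n$, the same lower bound holds for the number of matrices sharing one explicit characteristic polynomial of height $1$. We also show that, for the populations $\{-1,+1\}$ and $\{-1,0,+1\}$, the proportion of matrices with all eigenvalues in the open left half plane is $e^{-\Theta(n)}$.
\end{abstract}

\noindent\textbf{Key words.} upper Hessenberg, Bohemians, nilpotent matrices, stable matrices, characteristic height, paperfolding

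\smallskip
\noindent\textbf{AMS subject classifications.} 15B36, 11C20, 05A16

\section{Introduction}

A family of matrices is \textbf{Bohemian} when the entries are drawn from a fixed finite set, its \textsl{population}. Such families can be enumerated in small dimensions, and the counts often call for an explanation. This paper explains one of them.

Chan, Corless, Gonzalez-Vega, Sendra, Sendra and Thornton~\cite{CCGSST} studied upper Hessenberg Bohemians. They showed that the characteristic polynomial can have exponentially large coefficients, and they asked for the probability that a Bohemian is stable. For difference equations, they observed, a stable integer matrix is the same thing as a nilpotent one. Their paper ends with a puzzle about the irregular occurrence of nilpotent matrices when the population is $\{-1,+1\}$. The enumeration in~\cite{CCGSST0}, for instance, found two of order $2$ and none of orders $3$, $4$ and $5$.

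Later work on nilpotent Bohemians concerns tridiagonal matrices. For those with zero diagonal and a sequence of signs off the diagonal, Corless~\cite{Corless} showed that nilpotency forces the order to be $2^k-1$. Blattner~\cite{Blattner1} proved Corless's conjecture that exactly $2^{k-1}$ sign sequences then give a nilpotent matrix, and went on to classify all nilpotent tridiagonal matrices with entries in $\{-1,0,1\}$~\cite{Blattner2}. We know of no corresponding result for Hessenberg matrices with a full upper triangle of signs.

We first determine the orders in which such a matrix can be nilpotent: they are exactly $n=2^k-2$. An explicit matrix built from the paperfolding sequence reduces this question to identities known from the tridiagonal case; section~\ref{sec:tri} says what is borrowed. That reduction can supply only $(n+2)/2$ nilpotent matrices.

Our main result, Theorem~\ref{thm:count}, is that in these orders the true number is $2^{(1/2-o(1))n^2}$, with the same leading exponent as the whole family. It follows that almost every matrix of such an order becomes nilpotent after a vanishing fraction of its entries are negated. In all other orders, every matrix has at least $(n+2)/3$ nonzero eigenvalues. The difficulty in the count is the absence of zero from the population. No entry can be switched off, so every change of sign must be cancelled exactly by others. We finish with the other notion of stability in~\cite{CCGSST}, for which we find the order of the logarithm of the probability.

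\section{Notation}

\begin{definition}
Let $\Hn(P)$ be the set of $n\times n$ matrices $\mH=(h_{i,j})$ with $h_{i,j}\in P$ for $i\le j$, with $h_{j+1,j}=1$, and with $h_{i,j}=0$ for $i>j+1$. Put $\Sn=\Hn(\{-1,+1\})$.
\end{definition}

When $P=-P$, a diagonal similarity converts any other fixed subdiagonal of signs to this one, so our counts apply to those families too.

We write $[i,j]=\{i,i+1,\dots,j\}$, and $\mH[i,j]$ for the principal submatrix on these indices. Put $\chi(\mH)=\det(z\mI-\mH)$, with $\chi=1$ for the empty matrix, and
\[
Q_j=\chi(\mH[1,j]),\qquad R_j=\chi(\mH[j+1,n])\qquad(0\le j\le n).
\]
The \textsl{height} of a polynomial is the largest absolute value of a coefficient. Its \textsl{length} is the sum of these absolute values, and is submultiplicative. The \textsl{characteristic height} of $\mH$ is the height of $\chi(\mH)$. Eigenvalues are counted with algebraic multiplicity, and all implied constants are absolute.

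\section{Upper Hessenberg Sign Matrices}

We start from the standard recurrence (see \cite[Theorem~3.1]{CCGSST})
\begin{equation}\label{eq:rec}
Q_j=zQ_{j-1}-\sum_{i=1}^{j}h_{i,j}Q_{i-1}.
\end{equation}
Iterating it gives
\begin{equation}\label{eq:partition}
\chi(\mH)=\sum_{\pi}\ \prod_{[i,j]\in\pi}(z\delta_{i,j}-h_{i,j}),
\end{equation}
where $\pi$ runs over the partitions of $[1,n]$ into nonempty intervals.

\begin{lemma}\label{lem:expand}
Let $\mH\in\Sn$ and let $\mE=(e_{i,j})$ be upper triangular. Then
\begin{equation}\label{eq:expand}
\chi(\mH+\mE)=\sum_{k\ge0}(-1)^k\sum_{i_1\le j_1<\dots<i_k\le j_k}\ \prod_{s=1}^k e_{i_s,j_s}\prod_{s=0}^k\chi(\mH[j_s+1,i_{s+1}-1]),
\end{equation}
where $j_0=0$ and $i_{k+1}=n+1$. If $\mE$ vanishes outside a corner block $[1,x]\times[x+1,n]$, then
\begin{equation}\label{eq:affine}
\chi(\mH+\mE)=\chi(\mH)-\sum_{i\le x<j}e_{i,j}Q_{i-1}R_j .
\end{equation}
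\end{lemma}

\begin{proof}
Apply \eqref{eq:partition} to $\mH+\mE$ and multiply out. Fix the intervals that contribute a factor $-e_{i,j}$, and use \eqref{eq:partition} to sum over the partitions of each remaining gap. This gives \eqref{eq:expand}. In the corner case every contributing interval contains $x$, so only $k=0$ and $k=1$ occur.
\end{proof}

The affine dependence on a corner block is familiar. Abrams, Landau, Pommersheim and Srivastava~\cite{ALPS} used a corner block to produce many different characteristic polynomials. We shall use it to produce the same one many times.

\subsection{Matrices with Minimal Characteristic Height}

The \textsl{paperfolding sequence} $a_1,a_2,\ldots=1,1,-1,1,1,-1,-1,\ldots$ is defined by $a_{2m}=a_m$ and $a_{2m+1}=(-1)^m$. Put $\eta_j=a_ja_{j+1}$. Since $a_{2m-1}a_{2m+1}=-1$ and $a_{2m}a_{2m+2}=a_ma_{m+1}$, we have
\begin{equation}\label{eq:eta}
\eta_{2m}=-\eta_{2m-1},\qquad \eta_{2m}\eta_{2m+1}=\eta_m\qquad(m\ge1).
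\end{equation}

\begin{definition}
The \textsl{paperfolding matrix} $\mF_n\in\Sn$ has entries $f_{i,j}=a_ia_{j+1}$ for $i\le j$.
\end{definition}

\begin{theorem}\label{thm:exist}
Let $n\ge1$ and write $n+2=2^e\mu$ with $\mu$ odd. The matrix $\mF_n$ has characteristic height $1$. The least number of nonzero eigenvalues of a matrix in $\Sn$ is $(n+2-2^e)/2$, and $\mF_n$ attains it. In particular, $\Sn$ contains a nilpotent matrix if and only if $n+2$ is a power of two.
\end{theorem}

The proof needs two lemmas on the continuants
\[
K_{i,j}(t)=\sum_{S}\ \prod_{s\in S}(-\eta_st),
\]
where $S$ runs over the subsets of $[i,j]$ with no two consecutive elements. Thus $K_{i,j}=1$ for $j<i$, while for $j\ge i\ge1$,
\begin{equation}\label{eq:cont}
K_{i,j}=K_{i,j-1}-\eta_jtK_{i,j-2}=K_{i+1,j}-\eta_itK_{i+2,j}.
\end{equation}

\begin{lemma}\label{lem:minors}
For $0\le i-1\le j\le n$ we have $\chi(\mF_n[i,j])=z^{j-i+1}K_{i,j}(1/z)$.
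\end{lemma}

\begin{proof}
Fix $i$ and put $p_j=\chi(\mF_n[i,j])$. For $j\ge i$, multiplying \eqref{eq:rec} by $a_{j+1}$ gives
\[
\sum_{l=i}^{j+1}a_lp_{l-1}=a_{j+1}zp_{j-1}.
\]
Subtracting consecutive equations gives $p_j=z(p_{j-1}-\eta_jp_{j-2})$ for $j\ge i+1$. Also $p_{i-1}=1$ and $p_i=z-\eta_i$. By \eqref{eq:cont}, the polynomials $z^{j-i+1}K_{i,j}(1/z)$ have the same recurrence and initial values.
\end{proof}

\begin{lemma}\label{lem:double}
For $b\ge1$ and $m\ge b-1$,
\begin{equation}\label{eq:double}
K_{2b-1,2m}(t)=K_{b,m-1}(t^2).
\end{equation}
Moreover, if $[i,j]$ has $\ell\ge1$ elements, then $K_{i,j}$ has length at most $4\ell^2$.
\end{lemma}

\begin{proof}
Both sides of \eqref{eq:double} equal $1$ for $m=b-1$ and $m=b$. Write $k_j=K_{2b-1,j}$. For $m\ge b+1$, equations \eqref{eq:cont} and \eqref{eq:eta} give
\begin{align*}
k_{2m}&=k_{2m-2}-\eta_{2m-1}tk_{2m-3}-\eta_{2m}tk_{2m-2}\\
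&=k_{2m-2}+\eta_{2m-1}t\,(k_{2m-2}-k_{2m-3})
=k_{2m-2}-\eta_{m-1}t^2k_{2m-4}.
\end{align*}
This is the recurrence of $K_{b,m-1}(t^2)$, which proves \eqref{eq:double}.

Let $\Lambda(\ell)$ be the largest length of a continuant on an interval with at most $\ell$ elements, so that $\Lambda(0)=1$. By \eqref{eq:cont}, for $j\ge i-1$ we may rewrite
\begin{align*}
K_{i,j}&=K_{i,j+1}+\eta_{j+1}tK_{i,j-1}&&\text{if $j$ is odd},\\
K_{i,j}&=K_{i-1,j}+\eta_{i-1}tK_{i+1,j}&&\text{if $i$ is even}.
\end{align*}
Applying these in turn expresses a continuant on $\ell\ge1$ elements as a sum of at most four terms $\pm t^cK_{2b-1,2m}$, each on at most $\ell+2$ elements. By \eqref{eq:double}, $\Lambda(\ell)\le4\Lambda(\lfloor\ell/2\rfloor)$. Hence $\Lambda(\ell)\le4\ell^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Write $K_n=K_{1,n}$, so that $K_{-1}=K_0=1$. For $m\ge0$, equations \eqref{eq:double} and \eqref{eq:cont} give
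\[
K_{2m}(t)=K_{m-1}(t^2),\qquad K_{2m+1}(t)=K_m(t^2)+\eta_{2m+2}\,tK_{m-1}(t^2).
\]
By induction all coefficients of $K_n$ lie in $\{-1,0,1\}$. By Lemma~\ref{lem:minors}, $\mF_n$ has characteristic height $1$ and has exactly $\deg K_n$ nonzero eigenvalues.

For odd $l\ge-1$ we have $\deg K_l=(l+1)/2$, because $\{1,3,\dots,l\}$ is the unique largest set $S$ in the definition. The first identity above gives $K_n(t)=K_{\mu-2}(t^{2^e})$. Therefore $\deg K_n=2^e(\mu-1)/2=(n+2-2^e)/2$.

Every $\mH\in\Sn$ is congruent to $\mF_n$ modulo $2$. The coefficient of $z^{n-\deg K_n}$ in $\chi(\mH)$ is therefore odd, so $\mH$ has at least $\deg K_n$ nonzero eigenvalues.
\end{proof}

No other pair of nonzero integers admits a nilpotent matrix in any order.

\begin{proposition}\label{prop:two}
Let $P$ consist of two nonzero integers. If $\Hn(P)$ contains a nilpotent matrix for some $n\ge1$, then $P=\{-1,+1\}$.
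\end{proposition}

\begin{proof}
Let $P=\{p,p'\}$ and let $\mH$ be nilpotent. Its trace is zero, so $p$ and $p'$ have opposite signs. Put $d=|p-p'|=|p|+|p'|$. Modulo $d$ we have $0=\tr\mH\equiv np$, and hence
\[
0=\tr\mH^2=\sum_ih_{i,i}^2+2\sum_ih_{i,i+1}\equiv np^2+2(n-1)p\equiv-2p.
\]
So $d$ divides $2p$, and likewise $2p'$, which forces $p'=-p$. By \eqref{eq:partition}, the constant term of $\chi(\mH)$ is then congruent to $-h_{1,n}=\pm p$ modulo $p^2$. It is zero, so $p=\pm1$.
\end{proof}

\subsection{A Connection with Tridiagonal Matrices}\label{sec:tri}

The tridiagonal matrix of order $n+1$ with zero diagonal, unit superdiagonal and subdiagonal $\eta_1,\dots,\eta_n$ has characteristic polynomial $z^{n+1}K_n(z^{-2})$. In that setting the facts about $K_n$ used in Theorem~\ref{thm:exist} are known. Chandler-Wilde, Chonchaiya and Lindner~\cite{CCL} showed that its coefficients lie in $\{-1,0,1\}$; see also~\cite{ALMPS} on folded continued fractions. Chandler-Wilde and Davies~\cite{CD} showed that $K_n=1$ for $n=2^k-2$. Corless~\cite{Corless} found the obstruction modulo $2$. The doubling identity \eqref{eq:double} and the largest multiplicity of the eigenvalue zero are Proposition~5.1 of~\cite{Blattner1} and of~\cite{Blattner2}, respectively. Theorem~\ref{thm:exist} adds the transfer to full Hessenberg matrices in Lemma~\ref{lem:minors}.

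That lemma holds for any sequence of signs $a_i$. By~\cite[Theorem~2.2]{Blattner1}, when $n=2^k-2$ exactly $(n+2)/2$ of the matrices in $\Sn$ with entries of the form $a_ia_{j+1}$ are nilpotent. Finding the others takes a different argument.

\section{Counting Matrices with the Same Characteristic Polynomial}

\begin{theorem}\label{thm:count}
Let $N_n$ be the number of $\mH\in\Sn$ with $\chi(\mH)=\chi(\mF_n)$. There is an absolute constant $C$ such that, for all $n\ge2$,
\[
\frac{n(n+1)}2-Cn^{7/4}(\log n)^{1/4}\ \le\ \log_2N_n\ \le\ \frac{n(n+1)}2-\frac12\log_2n!\,.
\]
All these matrices have characteristic height $1$. When $n+2$ is a power of two, they are exactly the nilpotent matrices in $\Sn$.
\end{theorem}

For the lower bound we modify $\mF_n$ from left to right, one block of columns at a time, and leave a sparse set of columns untouched. The untouched columns supply identities that survive all earlier modifications. These let us give independent signs to thin strips covering most of the next block. A pigeonhole argument then frees the individual entries of the strips. We prove three lemmas and then assemble them.

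Fix an even integer $q\ge10$, and put $w=q\lceil n/q^2\rceil$. Thus $w$ is a multiple of $q$ and $n/q\le w\le n/q+q$.

\subsection{Strips}

Given $\mH\in\Sn$, put
\[
u_i=a_iQ_{i-1},\qquad r_j=a_{j+1}R_j,
\]
so that $f_{i,j}Q_{i-1}R_j=u_ir_j$. If column $c$ of $\mH$ equals column $c$ of $\mF_n$, then multiplying \eqref{eq:rec} by $a_{c+1}$ gives
\begin{equation}\label{eq:left}
u_1+u_2+\dots+u_{c+1}=\eta_c\,z\,u_c .
\end{equation}
This holds \emph{whatever the other columns of $\mH$ are}.

Next let $j<n$ be odd, and suppose that columns $j,\dots,n$ of $\mH$ equal those of $\mF_n$. Lemma~\ref{lem:minors} and \eqref{eq:cont} give $R_{j-1}=z(R_j-\eta_jR_{j+1})$. Multiply by $a_j=\eta_ja_{j+1}$, and note that $-a_j\eta_j=-\eta_{j+1}a_{j+2}=\eta_ja_{j+2}$ by \eqref{eq:eta}. We obtain
\begin{equation}\label{eq:right}
r_{j-1}=\eta_j\,z\,(r_j+r_{j+1}).
\end{equation}

\begin{definition}
A column is \textsl{reserved} if its index is congruent to $1$, $2$, $q-3$ or $q-2$ modulo $q$. A \textsl{tile} is a set of positions $[\alpha+1,\alpha+q]\times[\beta+1,\beta+q]$ with $\alpha$ and $\beta$ multiples of $q$. Its \textsl{strips} are the sets
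\[
[\alpha+5,\alpha+q-4]\times\{j,j+1\},\qquad j=\beta+5,\ \beta+7,\ \dots,\ \beta+q-5 .
\]
\end{definition}

The strips of a tile are disjoint. Each has $2(q-8)$ positions, and together they cover $(q-8)^2$ of its $q^2$ positions.

\begin{lemma}\label{lem:strips}
Let $\mH\in\Sn$ agree with $\mF_n$ in all reserved columns and in all columns after column $x$. Take any set of tiles contained in $[1,x]\times[x+1,n]$, and choose a sign $\xi_s$ for each of their strips $s$. Then there is $\mH'\in\Sn$ such that
\begin{enumerate}
\item $\chi(\mH')=\chi(\mH)$;
\item $\mH'$ agrees with $\mH$ outside these tiles and in all reserved columns;
\item $h'_{i,j}=\xi_sf_{i,j}$ for every strip $s$ and every $(i,j)\in s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace the entries of $\mH$ in $[1,x]\times[x+1,n]$ by $y_{i,j}f_{i,j}$, where $y_{i,j}=\pm1$. By \eqref{eq:affine}, the characteristic polynomial becomes
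\begin{equation}\label{eq:y}
\chi(\mH)-\sum_{i\le x<j}(y_{i,j}-1)\,u_ir_j,
\end{equation}
with $u_i$ and $r_j$ computed from $\mH$. So we may negate $y$ on a set $\Gamma$ without changing the polynomial whenever $\sum_\Gamma y_{i,j}u_ir_j=0$.

Start with $y=1$ everywhere and treat each tile separately. Visit $j=\beta+5,\beta+7,\dots,\beta+q-5$ in increasing order. We maintain the following property just before step $j$.
\begin{quote}
Within the tile, $y=1$ in column $j$ and all later columns. In column $j-1$, we have $y=1$ in rows $\alpha+1$ and $\alpha+2$, and $y$ takes a common value $\sigma$ in rows $\alpha+q-3$ and $\alpha+q-2$.
\end{quote}
This holds at the first step. If the strip in columns $j,j+1$ has $\xi_s=1$, do nothing; the property then holds for $j+2$.

Suppose that $\xi_s=-1$. The integers $\alpha+1$ and $\alpha+q-3$ are odd, so by \eqref{eq:eta} we can choose
\[
c\in\{\alpha+1,\alpha+2\}\ \text{ with }\ \eta_c=\eta_j,\qquad
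d\in\{\alpha+q-3,\alpha+q-2\}\ \text{ with }\ \eta_d=-\sigma\eta_j .
\]
Columns $c$ and $d$ are reserved, and $j>x$ is odd. Hence \eqref{eq:left} and \eqref{eq:right} give
\begin{align*}
\sum_{i=c+2}^{d+1}u_i\,(r_j+r_{j+1})
&=(\eta_du_d-\eta_cu_c)\,z\,(r_j+r_{j+1})\\
&=\eta_j(\eta_du_d-\eta_cu_c)\,r_{j-1}
=-(\sigma u_d+u_c)\,r_{j-1}.
\end{align*}
Since $y_{c,j-1}=1$ and $y_{d,j-1}=\sigma$, this says that we may negate $y$ on the subset
\[
\Gamma=\bigl([c+2,d+1]\times\{j,j+1\}\bigr)\cup\{(c,j-1),(d,j-1)\}
\]
of the tile. Do so. The interval $[c+2,d+1]$ contains $[\alpha+4,\alpha+q-2]$ and misses $\alpha+1$ and $\alpha+2$. So the strip has been negated, and the property holds for $j+2$ with $\sigma=-1$.

Rows $c$ and $d$ meet no strip, so no earlier strip is disturbed. All changes lie in columns $\beta+4,\dots,\beta+q-4$, and none of these is reserved.
\end{proof}

\begin{remark}
The simplest cancellation of this kind already occurs in the nilpotent matrix
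\[
\mF_6=\left[\begin{array}{rrrrrr}
1&-1&1&\mathbf{1}&\mathbf{-1}&\mathbf{-1}\\
1&-1&1&1&\mathbf{-1}&\mathbf{-1}\\
0&1&-1&-1&1&1\\
0&0&1&1&-1&-1\\
0&0&0&1&-1&-1\\
0&0&0&0&1&1
\end{array}\right].
\]
Here $(u_1+u_2)(r_5+r_6)+u_1r_4=z\cdot(-z)+z^2=0$, so negating the five bold entries gives another nilpotent matrix.
\end{remark}

\subsection{From Strips to Single Entries}

Call $\mH\in\Sn$ \textsl{admissible} if it agrees with $\mF_n$ in all positions with $j-i<w$.

\begin{lemma}\label{lem:few}
The number $X$ of distinct characteristic polynomials of admissible matrices satisfies $\log_2X=O(nq\log n)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:expand} to $\mF_n$, with $\mE=\mH-\mF_n$. In a nonzero term the $k$ intervals $[i_s,j_s]$ are disjoint and have more than $w$ elements each, so $k\le n/w\le q$. For each $k$ there are at most $n^{2k}$ terms. By Lemmas~\ref{lem:minors} and~\ref{lem:double}, each term has length at most $2^k(4n^2)^{k+1}$. So $\chi(\mH)$ has height at most
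\[
\sum_{k=0}^q4n^2(8n^4)^k\le(8n^4)^{q+1}.
\]
It is a monic integer polynomial of degree $n$, and hence $X\le\bigl(2(8n^4)^{q+1}+1\bigr)^n$.
\end{proof}

\begin{lemma}\label{lem:pigeon}
Let $\varphi_1,\dots,\varphi_m$ be functions on a nonempty finite set $\Omega$, each taking at most $X$ values. Then there is $\xi^*\in\Omega$ with
\[
\prod_{\nu=1}^m\#\{\xi\in\Omega:\varphi_\nu(\xi)=\varphi_\nu(\xi^*)\}\ \ge\ \Bigl(\frac{\#\Omega}{X}\Bigr)^m .
\]
\end{lemma}

\begin{proof}
Choose $\xi^*$ uniformly at random and let $Z_\nu$ be the $\nu$th factor. The mean of $1/Z_\nu$ is the number of values of $\varphi_\nu$ divided by $\#\Omega$. By Jensen's inequality, the mean of $\log Z_\nu$ is at least $\log(\#\Omega/X)$. Now sum over $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The last two assertions follow from Theorem~\ref{thm:exist}. For the lower bound we may assume that $n$ is large, because $N_n\ge1$. Take $q=2\lceil(n/\log n)^{1/4}\rceil$ and put $B=\lfloor n/w\rfloor$, so that $3\le B\le q$.

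For $2\le b\le B$, let $\mathcal C_b$ be the set of admissible matrices that have characteristic polynomial $\chi(\mF_n)$ and agree with $\mF_n$ in all reserved columns and in all columns after column $bw$. Then $\mF_n\in\mathcal C_2$. We claim that
\begin{equation}\label{eq:step}
\log_2\#\mathcal C_{b+1}\ \ge\ \log_2\#\mathcal C_b+(b-1)w^2(1-8/q)^2-2q\log_2X\qquad(2\le b<B).
\end{equation}

Fix $\mH\in\mathcal C_b$ and put $x=bw$. The rectangle
\[
[1,(b-1)w]\times[bw+1,(b+1)w]
\]
is a union of $(b-1)(w/q)^2$ tiles. All its positions have $j-i>w$, so changing signs in it preserves admissibility. Let $g$ be the number of its strips and let $m=2(q-8)$. Then $gm=(b-1)w^2(1-8/q)^2$.

Number the positions of each strip from $1$ to $m$. If $(i,j)$ is position $\nu$ of strip $s$, put $v_{s,\nu}=u_ir_j$. For $\xi\in\Omega=\{-1,+1\}^g$ define
\[
\varphi_\nu(\xi)=\sum_s(\xi_s-1)\,v_{s,\nu}\qquad(1\le\nu\le m).
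\]
By \eqref{eq:y}, $\chi(\mH)-\varphi_\nu(\xi)$ is the characteristic polynomial of an admissible matrix. So each $\varphi_\nu$ takes at most $X$ values. Choose $\xi^*$ by Lemma~\ref{lem:pigeon}, and let $\mH'$ be the matrix that Lemma~\ref{lem:strips} provides for the signs $\xi^*$.

Now take any $\xi^{(1)},\dots,\xi^{(m)}\in\Omega$ with $\varphi_\nu(\xi^{(\nu)})=\varphi_\nu(\xi^*)$ for every $\nu$. There are at least $2^{gm}X^{-m}$ such tuples. For all $s$ and $\nu$, overwrite the entry of $\mH'$ in position $\nu$ of strip $s$, say $(i,j)$, by $\xi^{(\nu)}_sf_{i,j}$. By \eqref{eq:y}, the characteristic polynomial changes by
\[
-\sum_{\nu=1}^m\bigl(\varphi_\nu(\xi^{(\nu)})-\varphi_\nu(\xi^*)\bigr)=0 .
\]
Strips avoid the reserved columns, so the new matrix lies in $\mathcal C_{b+1}$. Its strips determine the tuple, and its first $bw$ columns determine $\mH$. Since $m\le2q$, this proves \eqref{eq:step}.

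Sum \eqref{eq:step} over $b$. Using $(B-2)w\ge n-3w\ge0$, $B\le q$ and Lemma~\ref{lem:few}, we find
\begin{align*}
\log_2N_n&\ge\tfrac12(B-1)(B-2)w^2(1-8/q)^2-2q^2\log_2X\\
&\ge\tfrac12n^2-3nw-8n^2/q-O(nq^3\log n).
\end{align*}
As $w\le n/q+q$, each subtracted term is $O(n^{7/4}(\log n)^{1/4})$. This proves the lower bound.

For the upper bound, choose the diagonals of $\mH$ in order, starting with the main diagonal. By \eqref{eq:partition}, the coefficient of $z^{n-1-k}$ in $\chi(\mH)$ is $-\sum_ih_{i,i+k}$ plus a polynomial in the entries with $j-i<k$. So the sum of each diagonal is determined by $\chi(\mH)$ and the earlier diagonals. A diagonal with $\ell$ entries and a given sum can be chosen in at most $\binom{\ell}{\lfloor\ell/2\rfloor}\le2^\ell/\sqrt\ell$ ways. Multiplying over $\ell=1,\dots,n$ completes the proof.
\end{proof}

\section{Stable Matrices}

Following~\cite{CCGSST}, we call a matrix \textsl{Type I stable} if all its eigenvalues have negative real part, and \textsl{Type II stable} if they all have modulus less than $1$.

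\subsection{Type I Stable Matrices}

\begin{theorem}\label{thm:typeI}
Let $P=\{-1,+1\}$ or $P=\{-1,0,+1\}$. For every $n\ge1$, the proportion of Type I stable matrices in $\Hn(P)$ lies between $(\#P)^{-34n}$ and $e^{-n/90}$.
\end{theorem}

\begin{proof}
Both bounds use the similarity by $\mD=\mathrm{diag}(\rho,\rho^2,\dots,\rho^n)$, a standard device (compare~\cite{CLPR}). The matrix $\mD^{-1}\mH\mD$ has entries $h_{i,j}\rho^{j-i}$.

With $\rho=1/2$ its absolute row sums are at most $4$, so every eigenvalue has $|\lambda|\le4$. If $\mH$ is Type I stable, then
\[
\sum_i(h_{i,i}^2+4h_{i,i})+\sum_i2h_{i,i+1}=\tr(\mH^2+4\mH)\le\sum_\lambda(\re\lambda)(\re\lambda+4)\le0 .
\]
For uniformly random $\mH$, the left side is a sum of independent terms with total mean at least $2n/3$. Of these terms, $n$ lie in $[-3,5]$ and $n-1$ lie in $[-2,2]$. By Hoeffding's inequality, the probability that the sum is nonpositive is at most $\exp\bigl(-2(2n/3)^2/(80n)\bigr)=e^{-n/90}$.

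For the lower bound, let $\mT\in\Sn$ be the Toeplitz matrix whose upper triangle consists of $-1$s, except for $+1$ where $j-i=28$. We show that every $\mH\in\Hn(P)$ agreeing with $\mT$ for $j-i\le33$ is Type I stable. This prescribes at most $34n$ entries.

Take $\rho=2^{-1/2}$. The Toeplitz matrix $\mD^{-1}\mT\mD$ has symbol
\[
\psi(\theta)=\frac1\zeta-\frac1{1-\zeta}+2\zeta^{28},\qquad\zeta=\rho e^{\ii\theta},
\]
so $v^*\mD^{-1}\mT\mD v=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(\theta)\,\bigl|\sum_jv_je^{-\ii j\theta}\bigr|^2d\theta$ for $v\in\mathbb C^n$. With $y=\sqrt2\cos\theta$,
\[
\re\psi(\theta)=-\frac{2(y-1)^2}{3-2y}+2^{-13}\cos28\theta\ \le\ -\frac{(y-1)^2}3+2^{-13}\cos28\theta .
\]
This is even in $\theta$, so let $\theta=\pi/4+\delta$ lie between $0$ and $\pi$. Then $y=\cos\delta-\sin\delta$ and $\cos28\theta=-\cos28\delta$. If $|\delta|\le1/28$, then $\cos28\theta<-1/2$. If $|\delta|\ge1/28$, the monotonicity of $y$ gives
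\[
|y-1|\ge\sin\tfrac1{28}+\cos\tfrac1{28}-1>\tfrac1{32},
\]
so $(y-1)^2/3>2^{-12}$. In both cases $\re\psi(\theta)<-2^{-14}$.

On the other hand, summing over diagonals,
\[
\|\mD^{-1}(\mH-\mT)\mD\|_2\le\sum_{k\ge34}2\rho^k=\frac{2^{-16}}{1-\rho}<2^{-14}.
\]
Therefore $\re(v^*\mD^{-1}\mH\mD v)<0$ for every unit vector $v$. Taking $v$ to be an eigenvector proves the claim.
\end{proof}

\subsection{Type II Stable Matrices}

An integer matrix is Type II stable if and only if it is nilpotent~\cite{CCGSST}, because the product of its nonzero eigenvalues is a nonzero integer. Theorems~\ref{thm:exist} and~\ref{thm:count} therefore have the following consequence.

\begin{corollary}\label{cor:typeII}
If $n+2$ is not a power of two, then no matrix in $\Sn$ is Type II stable, and every matrix in $\Sn$ has at least $(n+2)/3$ nonzero eigenvalues.

If $n+2$ is a power of two, then the proportion of Type II stable matrices in $\Sn$ lies between $2^{-Cn^{7/4}(\log n)^{1/4}}$ and $(n!)^{-1/2}$. In this case, all but a proportion $e^{-n}$ of the matrices in $\Sn$ can be made nilpotent by negating $O(n^{15/8}(\log n)^{1/8})$ entries of the upper triangle.
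\end{corollary}

\begin{proof}
In the first case $\mu\ge3$ in Theorem~\ref{thm:exist}, so $2^e\le(n+2)/3$. Only the last sentence remains to be proved. Put $M=n(n+1)/2$ and $L=Cn^{7/4}(\log n)^{1/4}$. Let $\Delta(\mH)$ be the least number of negations needed, and let $\bar\Delta$ be its mean over $\Sn$. Changing one of the $M$ independent entries changes $\Delta$ by at most $1$. By the bounded differences inequality~\cite{McD}, each of the events $\Delta\le\bar\Delta-s$ and $\Delta\ge\bar\Delta+s$ has probability at most $e^{-2s^2/M}$ for $s\ge0$.

The event $\Delta=0$ has probability at least $2^{-L}$, so the first bound with $s=\bar\Delta$ gives $\bar\Delta\le\sqrt{ML}$. The second bound with $s=\sqrt{Mn/2}$ completes the proof.
\end{proof}

\section{Concluding Remarks}

Theorem~\ref{thm:exist} accounts for the irregularity noticed in~\cite{CCGSST}: for the population $\{-1,+1\}$, the only obstruction to nilpotency is the one modulo $2$, and it disappears exactly in the orders $2,6,14,30,\dots$. Theorem~\ref{thm:count} shows that in these orders the logarithm of the number of nilpotent matrices is asymptotic to the logarithm of the size of the whole family. In every order, the same is true of the matrices of characteristic height $1$. Theorem~\ref{thm:typeI} shows that Type I stability occurs in all orders, with probability $e^{-\Theta(n)}$.

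We have not determined the second-order term in Theorem~\ref{thm:count}. The bounds proved here place $n(n+1)/2-\log_2N_n$ between constant multiples of $n\log n$ and $n^{7/4}(\log n)^{1/4}$, and we do not claim that either is sharp. It would also be interesting to extend Proposition~\ref{prop:two} to larger populations without zero.

\end{document}
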